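# What a Mixing Reference Is Worth: Instance-Wise Lower Bounds for Regularized Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roger, Bodmer, Qian and Riviere (2026) obtain contraction and exploration in average-reward reinforcement learning by regularizing toward a reward-agnostic reference policy that mixes well. We determine how much the choice of this reference can achieve. Our lower bounds hold on every transition kernel in their setting, in the worst case over rewards with a given range of gains. The main tool is a converse to their mixing lemma, which describes the policies that a regularizer can be forced to output. For the $\alpha$-divergences with $0<\alpha\le1$ and $A$ actions, any reference can be replaced by the uniform one at the price of a factor $(1+o(1))A^{1-\alpha}$ in bias. A four-state example shows that this factor is exact. For the reverse KL the factor is one, and the comparison extends to the sample paths of their algorithms. Among all state-wise regularizers, one truncated log-barrier that ignores the dynamics is optimal on every kernel, up to a factor $O(A\log(1+R))$ in the regularization modulus, where $R$ is a return time. This factor is also tight. As consequences, we prove a worst-case form of their empirical ranking of regularizers and identify the best exponent that can replace their $m-1$ on a given kernel.

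## 1 Introduction

An average-reward Bellman operator contracts only when the controlled chain forgets its starting point. Roger et al. (2026) enforce this by regularizing toward a reference policy $\mu$ that satisfies an $m$-step Doeblin condition with constant $\beta_m$. If the greedy policies dominate $\gamma\mu$, the effective horizon is at most $m/(\beta_m\gamma^{m-1})$. Entropy regularization is the special case of a uniform reference.

The constant $\beta_m$ of a well-chosen reference can be exponentially larger than that of the uniform policy. This suggests that knowledge of the dynamics is valuable when designing a regularizer. Upper bounds cannot settle the matter, because the reference also changes the bias and the true rates may be much better than the bounds. We therefore ask:

> *On a given transition kernel, how much better than a reference-free regularizer can any reward-agnostic regularizer be?*

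We measure the advantage by the extra bias that a reference-free regularizer needs in order to be no worse. Our contributions are:

- **A converse to the mixing lemma.** We describe the policies that are regularized-optimal for some normalized reward. For $\alpha$-divergences they are, to first order, the policies that dominate the reference on average along every stationary behavior (Lemma 2).
- **Lower bounds on every kernel.** The advantage is at most the factor in Table 1 (Theorems 1–3). This holds at once for the relaxation time, the mixing time, the cover time and every other statistic of the optimal policy. Theorem 4 carries the comparison over to $Q$-iteration and planning depth.
- **Matching examples.** One family of four-state MDPs shows that the factors cannot be reduced (Theorem 5).

**Table 1.** The worth of knowing the dynamics, as the bias tends to zero.

| Tailored regularizer | Reference-free replacement | Factor |
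|---|---|---|
| reverse KL to any $\mu$ | entropy | $1$, in gain bias |
| $\alpha$-divergence to any $\mu$, $0<\alpha<1$ | Tsallis entropy | $A^{1-\alpha}$, in gain bias |
| any state-wise regularizer | truncated log-barrier | $\Theta(A\log R)$ for large $R$, in modulus |

## 2 Background on Regularized Average-Reward MDPs

### 2.1 Average-Reward MDPs

The state set $\mathcal S$ and action set $\mathcal A$ are finite, with $|\mathcal S|\ge2$ and $A:=|\mathcal A|\ge2$. The uniform policy is $u$. For a transition kernel $p$, write $(Ph)(s,a):=\sum_{s'}p(s'|s,a)h(s')$ and $K_\pi(s',a'|s,a):=p(s'|s,a)\pi(a'|s')$. The span is $\|f\|_{\rm sp}:=\max f-\min f$, and $\|Q\|_{\rm asp}:=\max_s\|Q(s,\cdot)\|_{\rm sp}$.

We work under Assumption 1 of Roger et al. (2026). By their Proposition D.1, it is equivalent to every full-support policy inducing an irreducible aperiodic chain.

Let $\mathcal X$ be the set of stationary state–action distributions, those with $\sum_{a'}x(s',a')=\sum_{s,a}x(s,a)p(s'|s,a)$ for all $s'$. Define
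$$
M(f):=\max_{x\in\mathcal X}\langle x,f\rangle,\qquad \mathrm{rg}(r):=M(r)+M(-r).
$$
Then $M(r)$ is the optimal gain $\rho^*$, and a deterministic policy attains it (Puterman, 1994). Thus $\mathrm{rg}(r)$ is the difference between the best and the worst gain. We call $r$ *normalized* if $\mathrm{rg}(r)\le1$. This includes all rewards in $[0,1]$. Like the optimal policies, the notion is invariant under potential-based reward shaping.

The *return time* is $R:=\max_{s,a}1/M(\mathbb 1_{(s,a)})$. It is at most the diameter plus one, and
$$
\max f\le R\,M(f)\qquad\text{for every } f\ge0. \tag{1}
$$

### 2.2 Regularizers and Their Bias

A *regularizer* is a family of closed, proper, strongly convex functions $\Omega_s$ on $\Delta(\mathcal A)$ with $\min\Omega_s=0$. We absorb the temperature into $\Omega$. A regularizer may depend on $p$ in any way, but not on $r$. Let
$$
\Omega^*(Q)(s):=\max_{\pi_s}\{\langle\pi_s,Q_s\rangle-\Omega_s(\pi_s)\},\qquad \mathcal T_\Omega Q:=r+P\,\Omega^*(Q).
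$$
The maximizer is the greedy policy $\pi_{\Omega,Q}$, and it equals the gradient of $\Omega^*$ (Geist et al., 2019). Hence $\mathcal T_\Omega$ is continuously differentiable, with Jacobian $K_{\pi_{\Omega,Q}}$. We call $Q$ a *solution for $r$* if $\mathcal T_\Omega Q=Q+\rho^*_\Omega\mathbf 1$ for some $\rho^*_\Omega\in\mathbb R$.

With $c(s,a):=\Omega_s(\delta_a)$, we use three measures of bias:
$$
b(\Omega):=\sup_r(\rho^*-\rho_\Omega^*),\qquad \bar b(\Omega):=\max c,\qquad
\Lambda_\Omega(t):=\sup_{s,\ \|Q\|_{\rm asp}\le t}\Big\{\max_aQ(s,a)-\Omega^*(Q)(s)\Big\}.
$$
The first is the true worst-case gain bias. The second is the bound on it that Roger et al. denote by $\tau\Delta_\Omega$. The third is their regularization modulus. It is at most $\bar b(\Omega)$, and it stays finite for floors and barriers.

Their Lemma 1.(iii) bounds the gain bias by $\Lambda_\Omega(\|Q^*\|_{\rm asp})$, where $Q^*$ is an unregularized solution. The action gaps $\Delta$ of $Q^*$ satisfy $M(\Delta)=\mathrm{rg}(r)$. By (1), normalized rewards have $\|Q^*\|_{\rm asp}\le R$, with equality for a reward of the form $-R\,\mathbb 1_{(s,a)}$. So $\Lambda_\Omega(R)$ is exactly the bias that their analysis certifies over normalized rewards.

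For $0<\alpha\le1$, put $\theta:=1-\alpha$ and $\ell(y):=(y^\theta-1)/\theta$, with $\ell=\log$ when $\theta=0$. The $\alpha$-divergence regularizer with full-support reference $\mu$ and temperature $\tau$ is
$$
\Omega^{\alpha,\mu,\tau}_s(\pi_s):=\tau D_\alpha(\pi_s\|\mu_s)=-\frac\tau\alpha\sum_a\pi(a|s)\,\ell\!\left(\frac{\mu(a|s)}{\pi(a|s)}\right).
$$
Here $c=-\tau\ell(\mu)/\alpha$. For the uniform reference this is the constant $\tau c_\alpha$, where $c_\alpha:=-\ell(1/A)/\alpha>0$.

## 3 Attainable Policies

A reward-agnostic regularizer must cope with every policy that some reward makes optimal. This section describes those policies. The proofs are in Appendix A.

**Definition 1 (Attainable policies).** $\mathcal P(\Omega)$ is the set of greedy policies of solutions for normalized rewards. We say that $\Omega'$ is *no worse than* $\Omega$ if $\mathcal P(\Omega')\subseteq\mathcal P(\Omega)$.

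If $\Omega'$ is no worse than $\Omega$, then every statistic $F$ of the optimal policy obeys the lower bound
$$
\sup_{\pi\in\mathcal P(\Omega)}F(\pi)\ \ge\ \sup_{\pi\in\mathcal P(\Omega')}F(\pi).
$$
One example is the expected length of an epoch of on-policy $Q$-learning at the fixed point. Another is the relaxation time $t_{\rm rel}(\pi):=1/(1-|\lambda_2(K_\pi)|)$, with eigenvalues ordered by modulus, which governs the local rate of $Q$-iteration. We write
$$
H(\Omega):=\sup_{\pi\in\mathcal P(\Omega)}t_{\rm rel}(\pi).
$$

Attainability can be read off the *soft gap* $G_Q(s,a):=\Omega^*(Q)(s)-Q(s,a)$.

**Lemma 1 (Soft gaps).** For every regularizer $\Omega$ and table $Q$:

(i) *Gains*: if $Q$ is a solution for $r$, then $\mathrm{rg}(r)=\mathrm{rg}(G_Q)$ and $\rho^*-\rho^*_\Omega=M(-G_Q)$.

(ii) *Inversion*: the table $-G_Q$ is a solution for the reward $-G_Q$, with greedy policy $\pi_{\Omega,Q}$. If this policy has full support, the solution is unique up to a constant.

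(iii) *Bias*: $G_Q\ge-c$ and $M(G_Q)\le\mathrm{rg}(G_Q)\le M(G_Q)+b(\Omega)$. If $c$ is finite, then $b(\Omega)=M(c)$.

In particular, $\mathcal P(\Omega)=\{\pi_{\Omega,Q}:\mathrm{rg}(G_Q)\le1\}$.

**Lemma 2 (Converse mixing lemma).** Let $\pi$ have full support.

(i) *Any regularizer*: let $0<b<1$. If $\Lambda_\Omega(R)\le b$ and $M(1/\pi)\le1/b-1$, then $\pi\in\mathcal P(\Omega)$. If $\Lambda_\Omega(1)\le b$ and $\pi\ge b/(1-b)$, then $\pi$ is attained by a reward in $[0,1]$.

(ii) *Divergences*: let $\Omega=\Omega^{\alpha,\mu,\tau}$. Its greedy policies are exactly the full-support policies. Every table with greedy policy $\pi$ has soft gap
$$
G(s,a)=\tau\,\ell\!\left(\frac{\mu(a|s)}{\pi(a|s)}\right)-\theta\,\Omega_s(\pi_s). \tag{2}
$$
Consequently,
$$
\tau M\big(\ell(\mu/\pi)\big)\le1-b(\Omega)\ \Longrightarrow\ \pi\in\mathcal P(\Omega)\ \Longrightarrow\ \tau M\big(\ell(\mu/\pi)\big)\le1+\theta\,\bar b(\Omega). \tag{3}
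$$

In this notation, the domination bound in Table 1 of Roger et al. is the pointwise inequality $\tau\ell(\mu/\pi)\le\|Q\|_{\rm asp}$. By (3), the same inequality holds on average, with the range of gains in place of the action span. Up to the bias terms, it is the only constraint on the optimal policy. The reference therefore acts only through the weights $\mu(a|s)$, and none of these exceeds $A$ times the uniform weight.

## 4 Lower Bounds and Finite-Time Analysis

Every result of this section holds for every kernel in the setting of Section 2. The proofs are in Appendix B.

### 4.1 $\alpha$-Divergences

**Theorem 1 (The worth of a reference).** Let $0<\alpha\le1$, let $\mu$ be any full-support policy, and write $\Omega=\Omega^{\alpha,\mu,\tau}$ and $b=b(\Omega)$.

(i) *Same index*: suppose that $\kappa:=1-(1+A^{1-\alpha})b>0$, and let $\tau':=A^{1-\alpha}\tau/\kappa$. Then $\Omega':=\Omega^{\alpha,u,\tau'}$ is no worse than $\Omega$, and
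$$
b(\Omega')\le\frac{A^{1-\alpha}\,b}{1-(1+A^{1-\alpha})b}.
$$

(ii) *Smaller index*: for $0<\alpha'<\alpha$ there is $b_0=b_0(\alpha,\alpha',A)>0$ such that, if $b\le b_0$, the $\alpha'$-divergence to $u$ with the same bias $b$ is no worse than $\Omega$.

Roger et al. observe on RiverSwim that smaller $\alpha$ converges faster at matched value bias. Part (ii) proves this ordering on every kernel, at matched small gain bias and in the worst case over rewards. It holds even if the larger index is given the best possible reference.

The instance that reproduces a policy of $\Omega'$ in part (i) has a solution of comparable size. The proof gives
$$
\|Q^*_\Omega\|_{\rm sp}\le\|Q^*_{\Omega'}\|_{\rm asp}+A^{1-\alpha}b+\bar b(\Omega). \tag{4}
$$
This matters because, at a given initial error, the reward enters their learning bounds only through these seminorms.

### 4.2 The Reverse KL

For $\alpha=1$ the reference can be folded into the reward, a standard observation (Levine, 2018). The comparison then holds for rewards in $[0,1]$ and along sample paths. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme values of $\mu(a|s)$.

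**Theorem 2 (The uniform reference is optimal for the reverse KL).** Let $\Omega=\Omega^{1,\mu,\tau}$ with $\bar b:=\tau\log(1/\mu_{\min})<1$. Set
$$
\kappa:=1-\tau\log(\mu_{\max}/\mu_{\min})\in[1-\bar b,1],\qquad \Omega':=\Omega^{1,u,\tau/\kappa},\qquad \Phi(f):=\kappa f-\tau\log(A\mu).
$$

(i) *Sample paths*: if $\|r'\|_{\rm sp}\le1$, then $\|\Phi(r')\|_{\rm sp}\le1$. Run $Q$-iteration, synchronous $Q$-learning, epoch $Q$-learning or $Q$-planning of Roger et al. on $(r',\Omega')$. Run it also on $(\Phi(r'),\Omega)$, with the initial and boundary tables transformed by $\Phi$. The runs can be coupled so that they sample the same transitions, and every span error of the second is $\kappa$ times that of the first.

(ii) *Bias*: $b(\Omega')\le b(\Omega)/(1-\bar b)$. If $\bar b\le1/A$, then also $\bar b(\Omega')\le\bar b$.

Thus, once the certified bias is at most $1/A$, no reference improves the worst-case cost of reducing the error by a given factor with any of these algorithms.

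### 4.3 Arbitrary Regularizers

We now allow floors, barriers, state-dependent temperatures and any other convex penalty. For $0<b\le1/(4A)$, put $\lambda:=4b$ and define
$$
\Psi_{b,s}(\pi_s):=\sum_a\phi(\pi(a|s))+b\,\mathrm{KL}(\pi_s\|u),\qquad
\phi(y):=\begin{cases}y-\lambda-\lambda\log(y/\lambda),&y\le\lambda,\\0,&y\ge\lambda,\end{cases}
$$
with $\phi(0)=+\infty$. This regularizer depends only on $A$ and $b$.

**Theorem 3 (A universal regularizer).** Let $0<b\le1/(10A\log(1+R))$. Every regularizer with $\Lambda_\Omega(R)\le b$ satisfies
$$
\mathcal P(\Psi_b)\ \subseteq\ \{\pi>0:M(1/\pi)\le1/b-1\}\ \subseteq\ \mathcal P(\Omega).
$$
Moreover, $\Lambda_{\Psi_b}(R)\le5(A-1)\log(1+R)\,b$.

This determines how far the exponent $m-1$ can be lowered on a given kernel.

**Corollary 1 (The exponent of a kernel).** There is a rational number $k\in[0,m-1]$, depending only on $p$, such that as $b\to0$,
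$$
\inf_{\Omega:\ \Lambda_\Omega(R)\le b}H(\Omega)=\Theta(b^{-k}),\qquad
\inf_{\mu,\tau:\ b(\Omega^{\alpha,\mu,\tau})\le b}H(\Omega^{\alpha,\mu,\tau})=\Theta\big(b^{-k/(1-\alpha)}\big)\quad(0<\alpha<1).
$$
The constants depend on $p$ and $\alpha$. Reference-free regularizers attain both rates, and both lower bounds already hold for rewards in $[0,1]$. Finally, $k=0$ if and only if every stationary policy is unichain and aperiodic.

### 4.4 $Q$-Iteration and $Q$-Planning

The optimal policy also controls convergence far from the fixed point. The Dobrushin coefficient of a stochastic matrix is the largest total-variation distance between two rows, and it equals the operator seminorm for $\|\cdot\|_{\rm sp}$. Let $t_{\rm mix}(\pi)$ be the least $n$ for which $K_\pi^n$ has coefficient at most $1/4$.

**Theorem 4 (From the optimal policy to finite time).** Let $Q^*_\Omega$ be a solution whose greedy policy $\pi^*$ has full support.

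(i) *Lower bound*: if $\|\mathcal T_\Omega^nQ-Q^*_\Omega\|_{\rm sp}\le\frac14\|Q-Q^*_\Omega\|_{\rm sp}$ for all $Q$ near $Q^*_\Omega$, then $n\ge t_{\rm mix}(\pi^*)$.

(ii) *Upper bound*: suppose that $\Omega_s-\sigma\,\mathrm{KL}(\cdot\|u)$ is convex for all $s$, where $\sigma>0$. Let $e_0:=\|Q_0-Q^*_\Omega\|_{\rm sp}>\varepsilon>0$. Then $\|\mathcal T^n_\Omega Q_0-Q^*_\Omega\|_{\rm sp}\le\varepsilon$ whenever
$$
n\ \ge\ t_{\rm mix}(\pi^*)\left(\frac{64e_0}{\sigma}+\Big\lceil\log_2\frac{e_0}\varepsilon\Big\rceil\right).
$$

The hypothesis of (ii) holds for $\Psi_b$ with $\sigma=b$. It holds for $\Omega'$ in Theorem 1.(i) with $\sigma=\tau$, since the Hessian of $\Omega'_s$ is diagonal with entries $\tau'A^{-\theta}\pi_a^{\alpha-2}\ge\tau/\pi_a$.

Suppose then that a tailored regularizer divides small errors by four in $n$ sweeps, for every normalized reward. Its reference-free replacement reaches accuracy $\varepsilon$ from any start in $n(64e_0/\sigma+\lceil\log_2(e_0/\varepsilon)\rceil)$ sweeps. The same number is a sufficient planning depth, with $e_0$ the boundary error. The dependence on $e_0$ is linear, whereas the bound of Roger et al. for the reverse KL is exponential in $e_0/\tau$ when $m\ge2$.

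## 5 Instances

The *door MDP* has a real parameter $L\ge2$ and a distinguished action $a^\star$. There are two rooms, and room $i$ consists of a waiting state $w_i$ and a door $d_i$. Playing $a^\star$ at a door changes the room, and every other pair keeps it. The next state is the door of the resulting room with probability $1/L$, and its waiting state otherwise. This kernel satisfies our assumption with $m=2$, and $R=2L$.

**Theorem 5 (Sharpness).**

(i) *Divergences*: let $0<\alpha<1$ and $0<C<A^{1-\alpha}$. There are a door MDP and a reference $\mu$ such that, for all small $\tau$ and every $\tau'$,
$$
b(\Omega^{\alpha,u,\tau'})\le C\,b(\Omega^{\alpha,\mu,\tau})\quad\Longrightarrow\quad H(\Omega^{\alpha,u,\tau'})>H(\Omega^{\alpha,\mu,\tau}).
$$

(ii) *Arbitrary regularizers*: let $R_0\ge4$ and $0<b\le1/A$, and let $\Omega'$ apply the same function at every state. Suppose that $H(\Omega')\le H(\Omega)$ on every door MDP with $R\le R_0$ and for every $\Omega$ with $\bar b(\Omega)\le b$. Then
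$$
\Lambda_{\Omega'}(R_0)\ \ge\ \tfrac16(A-1)\log(R_0/4)\,b .
$$

The factors of Theorems 1 and 3 are therefore needed even if only the relaxation time is compared. In (ii), a tailored regularizer knows which action opens the door and how large its gap can be. A reference-free one must give every action a probability of order $b/t$ at every gap $t$. Integrating over $t$ gives the logarithm. The proof is in Appendix C.

## 6 Related Work

**References and exploration.** The closest work is Roger et al. (2026), whose framework and modulus we use. They prove upper bounds and study the choice of reference experimentally. Ouhamma and Kamgarpour (2026) obtain guarantees for Tsallis smoothing in discounted games from a mixing policy that need not be known. That result compares a reference-free method with a sufficient condition, whereas Theorems 1–3 compare it with the true worst-case behavior of every tailored competitor. Liu (2026) studies how well the reference covers the KL-regularized optimum in offline learning. Dann et al. (2022) analyze the limits of $\epsilon$-greedy exploration. We know of no earlier kernel-by-kernel bound on the benefit of a reference.

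**Rewards that rationalize a policy.** The inversion in Lemma 1.(ii) is the average-reward form of a known fact in regularized inverse reinforcement learning (Geist et al., 2019; Jeon et al., 2021; Cao et al., 2021). Formula (2) is, up to sign, the reward perturbation computed by Brekelmans et al. (2022). Our contribution is to control the range of the rationalizing reward by the bias alone, and to derive sharp comparisons between regularizers from it. Normalizing gains rather than single rewards follows the episodic convention of Jiang and Agarwal (2018).

**Barriers and perturbed chains.** The greedy policy of $\Psi_b$ is a variant of inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Power laws for chains with rare transitions are classical (Freidlin and Wentzell, 1984). Corollary 1 shows that no regularizer improves on the exponent given by a uniform floor.

## 7 Discussion and Limitations

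Our comparisons take the worst case over rewards, as is natural for a reward-agnostic reference. A reference can still help on a particular task or at large bias. The Two Rooms experiment of Roger et al. has both features, since it fixes one reward and has $\tau\log(1/\mu_{\min})>1$. A reference can also help as a behavior policy. By Corollary 1, a constant factor in bias may amount to a large factor in time when $k$ is large.

The sharp factors in Theorems 1 and 3 use the normalization by the range of gains. For rewards restricted to $[0,1]$, we obtain the full comparison for the reverse KL and the exponents for the other classes. Theorem 3 measures bias by the modulus. If a bounded competitor is charged only its true gain bias, (1) gives the same conclusion with an extra factor $R$, which we have not tried to optimize. Finally, we compare the sampling algorithms path by path only for the reverse KL.

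## Appendix A. Proofs for Section 3

**Proof of Lemma 1.** *(i).* A solution satisfies $r=\rho^*_\Omega\mathbf 1+Q-P\Omega^*(Q)$. For $x\in\mathcal X$, stationarity gives $\langle x,Ph\rangle=\sum_{s,a}x(s,a)h(s)$ for every $h$. Hence $\langle x,r\rangle=\rho^*_\Omega-\langle x,G_Q\rangle$, and both claims follow.

*(ii).* At each state, $-G_Q$ is obtained from $Q$ by subtracting the constant $\Omega^*(Q)(s)$. It therefore has the same greedy policy, and $\Omega^*(-G_Q)=0$. With $r=-G_Q$ this gives $\mathcal T_\Omega(-G_Q)=-G_Q$.

For uniqueness, let $Q_1,Q_2$ be solutions with gains $\rho_1,\rho_2$. Let $\pi$ be greedy for $Q_1$ and let $E:=Q_2-Q_1$. Convexity of $\Omega^*$ gives $E+(\rho_2-\rho_1)\mathbf 1\ge K_\pi E$. Evaluating at a minimizer of $E$ gives $\rho_2\ge\rho_1$, so the gains agree by symmetry. Then $E\ge K_\pi E$. If $\pi$ has full support, $K_\pi$ is irreducible and $E$ is constant.

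*(iii).* Testing $\delta_a$ in the definition of $\Omega^*$ gives $G_Q\ge-c$. The greedy policy satisfies $\langle\pi_s,-G_Q(s,\cdot)\rangle=\Omega_s(\pi_s)\ge0$. Averaging under one of its stationary distributions gives $M(-G_Q)\ge0$. By (i) and (ii), $b(\Omega)=\sup_QM(-G_Q)$. This proves the two inequalities, and also $b(\Omega)\le M(c)$.

For the reverse inequality, let $s\mapsto a(s)$ be a deterministic policy with a stationary distribution attaining $M(c)$. For $Q(s,a)=t\,\mathbb 1\{a=a(s)\}$,
$$
-G_Q(s,a(s))=\min_{\pi_s}\big\{t\,(1-\pi_s(a(s)))+\Omega_s(\pi_s)\big\}.
$$
As $t\to\infty$ the minimizer tends to $\delta_{a(s)}$. By lower semicontinuity the minimum tends to $c(s,a(s))$, so $b(\Omega)\ge M(c)$. ∎

**Proof of Lemma 2.** *(i).* Let $t=R$ in the first case and $t=1$ in the second. In both cases $b/\pi\le t(1-b)<t$ pointwise, using (1) in the first.

Fix $s$ and write $\Omega_s^*(q)$ for the regularized value of $q\in\mathbb R^{\mathcal A}$ at $s$. Maximize
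$$
J(q):=\langle\pi_s,q\rangle-\Omega^*_s(q)
$$
over the compact set $\{q:\max q=0,\ \min q\ge-t\}$. On this set $-b\le\Omega^*_s(q)\le0$. Since $J(0)=0$, a maximizer satisfies $\sum_a\pi(a|s)|q_a|\le b$. Therefore $|q_a|\le b/\pi(a|s)<t$ for every $a$.

The function $J$ is invariant under adding constants, so this $q$ is a local maximizer on all of $\mathbb R^{\mathcal A}$. The gradient of $J$ vanishes there, which means that $\pi_s$ is greedy for $q$. Doing this at every state gives a table $Q$ with greedy policy $\pi$ and
$$
-b\le G_Q\le b/\pi .
$$
In the first case $\mathrm{rg}(G_Q)\le bM(1/\pi)+b\le1$. In the second, $\|G_Q\|_{\rm sp}\le1$, so a constant shift puts the reward $-G_Q$ in $[0,1]$. Lemma 1.(ii) concludes.

*(ii).* Up to an additive constant, the partial derivative of $\Omega_s$ in $\pi(a|s)$ is $-\tau\ell(\mu(a|s)/\pi(a|s))$. It tends to $-\infty$ as $\pi(a|s)\to0$, so greedy policies have full support. A full-support $\pi$ is greedy for $Q$ exactly when $Q=-\tau\ell(\mu/\pi)$ up to a constant at each state.

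These constants do not affect $G_Q$, so we set them to zero. Then $\langle\pi_s,Q_s\rangle=\alpha\,\Omega_s(\pi_s)$, and hence $\Omega^*(Q)(s)=-\theta\,\Omega_s(\pi_s)$. This is (2). By convexity $0\le\Omega_s\le\bar b(\Omega)$, so (2) and Lemma 1.(iii) give (3). ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 1

Every state has an action with $\mu(a|s)\le1/A$, and such an action has $c(s,a)\ge\tau c_\alpha$. Playing only these actions shows that
$$
b=M(c)\ge\tau c_\alpha. \tag{5}
$$

*(i).* Let $b':=b(\Omega')=\bar b(\Omega')=\tau'c_\alpha$. By (5), $\kappa b'\le A^\theta b$, which is the bias bound.

Let $\pi\in\mathcal P(\Omega')$, with soft gaps $G'$ under $\Omega'$ and $G$ under $\Omega$. We have $\mu\le Au$ and the identity $\ell(Ay)=A^\theta(\ell(y)+\alpha c_\alpha)$. Using (2) for both regularizers,
$$
G\le\tau\ell(\mu/\pi)\le\kappa\tau'\big(\ell(u/\pi)+\alpha c_\alpha\big)\le\kappa\,(G'+\theta b'+\alpha b')\le\kappa G'+A^\theta b .
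$$
Since $M(G')\le1$, Lemma 1.(iii) gives $\mathrm{rg}(G)\le\kappa+A^\theta b+b=1$. Thus $\pi\in\mathcal P(\Omega)$.

The corresponding solution is $-G$. Combining the last display with $G'\le\|Q^*_{\Omega'}\|_{\rm asp}$ and $G\ge-\bar b(\Omega)$ gives (4).

*(ii).* Let $\theta':=1-\alpha'>\theta$ and $b\le1$. The uniform $\alpha'$-divergence with bias $b$ has temperature $b/c_{\alpha'}$. By (3), each of its attainable policies satisfies
$$
M(\pi^{-\theta'})\le A^{\theta'}\Big(1+\frac{2\theta'c_{\alpha'}}{b}\Big)\le\frac{C_1}{b},\qquad C_1:=A^{\theta'}(1+2\theta'c_{\alpha'}). \tag{6}
$$
Let $\ell$ be the function for the index $\alpha$. The map $z\mapsto\ell(z^{1/\theta'})$ is increasing and concave, because $\theta<\theta'$. Jensen's inequality, $\mu\le1$ and (5) give
$$
\tau M\big(\ell(\mu/\pi)\big)\le\frac b{c_\alpha}\,\ell\big((C_1/b)^{1/\theta'}\big).
$$
The right side is $O(b^{1-\theta/\theta'})$ if $\theta>0$ and $O(b\log(1/b))$ if $\theta=0$. It is thus at most $1-b$ for $b\le b_0(\alpha,\alpha',A)$, and (3) gives $\pi\in\mathcal P(\Omega)$. ∎

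### B.2 Proof of Theorem 2

*(i).* We have $\|\Phi(r')\|_{\rm sp}\le\kappa+\tau\log(\mu_{\max}/\mu_{\min})=1$. With $\tau':=\tau/\kappa$, every table $Q'$ satisfies
$$
\mu\,e^{\Phi(Q')/\tau}=u\,e^{Q'/\tau'}.
$$
Hence $\pi_{\Omega,\Phi(Q')}=\pi_{\Omega',Q'}$ and $\Omega^*(\Phi(Q'))=\kappa\,\Omega'^*(Q')$. For every transition $(s,a,s')$,
$$
\Phi(r')(s,a)+\Omega^*(\Phi(Q'))(s')=\kappa\big[r'(s,a)+\Omega'^*(Q')(s')\big]-\tau\log(A\mu(a|s)).
$$
So $\Phi$ maps backups to backups and solutions to solutions. It is affine, so it commutes with averaging, and with centering up to a constant.

By induction, the two runs use the same policies and can draw the same transitions. Their tables stay related by $\Phi$ up to a constant. Differences of tables are multiplied by $\kappa$.

*(ii).* By (5), $b(\Omega')=\tau\log(A)/\kappa\le b(\Omega)/(1-\bar b)$.

For the second claim, let $y:=A\mu_{\min}\le1$. Then $A\mu_{\max}\le A-(A-1)y\le y^{-(A-1)}$, where the last step is the tangent bound at $y=1$. Therefore $\log(\mu_{\max}/\mu_{\min})\le A\log(1/y)$. If $\bar b\le1/A$, this gives
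$$
\kappa\log\frac1{\mu_{\min}}=\log\frac1{\mu_{\min}}-\bar b\log\frac{\mu_{\max}}{\mu_{\min}}\ \ge\ \log\frac1{\mu_{\min}}-\log\frac1y=\log A .
$$
Multiplying by $\tau/\kappa$ gives $\bar b\ge\bar b(\Omega')$. ∎

### B.3 Proof of Theorem 3

The hypothesis gives $\lambda\le1/A$ and $b\le1/4$. The function $\phi$ is nonnegative, convex and continuously differentiable on $(0,1]$, with $-\phi'(y)=(\lambda/y-1)_+$. So $\Psi:=\Psi_b$ is a regularizer, and it vanishes at $u$. For a table $Q$, write $\Delta(s,a):=\max_{a'}Q(s,a')-Q(s,a)$.

*Modulus.* Fix a state and a maximizing action. Give each other action the probability $\pi_a=\lambda/(1+\Delta_a)$. The maximizing action keeps at least $1-(A-1)\lambda\ge\lambda$, so $\phi$ vanishes there. Each other action contributes
$$
\pi_a\Delta_a+\phi(\pi_a)=\lambda\log(1+\Delta_a).
$$
Testing this policy in the definition of $\Psi^*$ gives
$$
\Lambda_\Psi(t)\le U(t):=4(A-1)\,b\log(1+t)+b\log A .
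$$
Since $\log A\le(A-1)\log2$ and $R\ge1$, we get $U(R)\le5(A-1)\log(1+R)\,b\le1/2$.

*Greedy policies.* A greedy policy has full support. At each state, $Q_a-\phi'(\pi_a)-b\log\pi_a$ does not depend on $a$. The map $y\mapsto\phi'(y)+b\log y$ is strictly increasing, so a maximizing action has the largest probability $\pi_{\max}\ge1/A\ge\lambda$. It follows that
$$
\Delta_a=-\phi'(\pi_a)+b\log(\pi_{\max}/\pi_a)\ \ge\ \lambda/\pi_a-1. \tag{7}
$$

*Inclusions.* Let $\mathrm{rg}(G_Q)\le1$ and $z:=M(\Delta)$. By (1), $\|Q\|_{\rm asp}\le Rz$, so $\Delta\le G_Q+U(Rz)$. Lemma 1.(iii) then gives $z\le1+U(Rz)$.

If $z\ge1$, concavity and $U(0)\ge0$ give $U(Rz)\le zU(R)\le z/2$. Hence $z\le2$ in all cases. By (7),
$$
M(1/\pi)\le\frac{1+z}{\lambda}\le\frac3{4b}\le\frac1b-1 .
$$
This is the first inclusion. The second is Lemma 2.(i). ∎

### B.4 Proof of Corollary 1

For $0<\epsilon\le1/A$, let $H_p(\epsilon):=\max\{t_{\rm rel}(\pi):\pi\ge\epsilon\}$. The map $\pi\mapsto|\lambda_2(K_\pi)|$ is continuous and semialgebraic, and it is less than one on full-support policies. So $H_p$ is finite, at least one, and semialgebraic by the Tarski–Seidenberg theorem.

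Every positive semialgebraic function on an interval $(0,\epsilon_0)$ is asymptotic at zero to $C\epsilon^{-k}$, with $C>0$ and $k$ rational (van den Dries and Miller, 1996). This defines $k\ge0$. By compactness, $k=0$ exactly when $|\lambda_2(K_\pi)|<1$ for every policy, that is, when every policy is unichain and aperiodic.

If $\pi\ge\epsilon$, then $\pi\ge\epsilon\mu$ for the mixing reference $\mu$. Lemma E.4 of Roger et al. then bounds the Dobrushin coefficient of $K_\pi^m$, and hence $|\lambda_2|^m$, by $1-\beta_m\epsilon^{m-1}$. Thus $H_p(\epsilon)\le m/(\beta_m\epsilon^{m-1})$ and $k\le m-1$.

*Arbitrary regularizers.* If $\Lambda_\Omega(R)\le b$, Lemma 2.(i) gives $H(\Omega)\ge H_p(b/(1-b))$, using rewards in $[0,1]$. Conversely, let $b':=b/(5(A-1)\log(1+R))$. For small $b$, Theorem 3 gives $\Lambda_{\Psi_{b'}}(R)\le b$. With (1), it also gives $H(\Psi_{b'})\le H_p(b'/R)$.

*Divergences.* If the bias is at most $b$, then $\tau\le b/c_\alpha$ by (5). Let $\epsilon:=(2b/(\theta c_\alpha))^{1/\theta}$ and $\pi\ge\epsilon$. Then (2) gives $G\le\tau\epsilon^{-\theta}/\theta\le1/2$. For small $b$ we also have $G\ge-c\ge-\tau/(\alpha\theta)\ge-1/2$. So $\pi$ is attained by a reward in $[0,1]$, whatever the reference, and $H\ge H_p(\epsilon)$.

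Conversely, take the uniform reference with bias $b$. By (6) for the index $\alpha$ and by (1), its attainable policies satisfy $\pi\ge(b/(C_1R))^{1/\theta}$. ∎

### B.5 Proof of Theorem 4

Write $\mathcal T:=\mathcal T_\Omega$. We have $\mathcal T^jQ^*_\Omega=Q^*_\Omega+j\rho^*_\Omega\mathbf 1$ for all $j$.

*(i).* The Jacobian of $\mathcal T^n$ at $Q^*_\Omega$ is $K_{\pi^*}^n$. Differentiating the hypothesis gives $\|K^n_{\pi^*}E\|_{\rm sp}\le\frac14\|E\|_{\rm sp}$ for all $E$. Hence $n\ge t_{\rm mix}(\pi^*)$.

*(ii).* The function $\pi_s\mapsto\Omega_s(\pi_s)-\langle\pi_s,Q^*_\Omega(s,\cdot)\rangle$ is a convex function plus $\sigma\,\mathrm{KL}(\cdot\|u)$, and it is minimized at $\pi^*_s$. The first-order condition gives, for every $\pi_s$,
$$
\langle\pi_s,Q^*_\Omega(s,\cdot)\rangle-\Omega_s(\pi_s)\le\Omega^*(Q^*_\Omega)(s)-\sigma\,\mathrm{KL}(\pi_s\|\pi^*_s). \tag{8}
$$

*A divergence budget.* Let $\|Q-Q^*_\Omega\|_{\rm sp}\le e$. Let $\pi_j$ be greedy for $\mathcal T^jQ$, and put
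$$
E_j:=\mathcal T^jQ-\mathcal T^jQ^*_\Omega,\qquad D_j(s):=\mathrm{KL}(\pi_j(\cdot|s)\|\pi^*_s).
$$
By (8), $E_{j+1}\le K_{\pi_j}E_j-\sigma PD_j$.

Run a chain for $n$ steps from any pair, drawing $a_i$ from $\pi_{n-i}$ for $1\le i\le n$. Its $n$-step kernel is $K_{\pi_{n-1}}\cdots K_{\pi_0}$, the Jacobian of $\mathcal T^n$ at $Q$. Monotonicity and translation equivariance give $E_n\ge\min E_0$. Unrolling the recursion therefore gives
$$
\mathbb E\sum_{i=1}^nD_{n-i}(s_i)\le\frac{\max E_0-\min E_0}{\sigma}\le\frac e\sigma .
$$

*Contraction.* Take $n=Nt_{\rm mix}(\pi^*)$ with $N:=\lceil32e/\sigma\rceil$, and split time into $N$ equal blocks. Fix two starting pairs. In some block, the expected divergence sums $k_1,k_2$ of the two chains satisfy
$$
k_1+k_2\le\frac{2e}{\sigma N}\le\frac1{16}.
$$
Replace the policies of this block by $\pi^*$. By the chain rule and Pinsker's inequality, the two laws at the end of the block move by a total of at most $\sqrt{k_1/2}+\sqrt{k_2/2}\le1/4$ in total variation. After the replacement they are within $1/4$ of each other, by the definition of $t_{\rm mix}$.

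The original laws are thus within $1/2$ at the end of the block, and so also at time $n$. Hence the Jacobian of $\mathcal T^n$ has Dobrushin coefficient at most $1/2$ on the whole ball of radius $e$. Integrating along the segment from $Q^*_\Omega$ to $Q$ gives $\|\mathcal T^nQ-Q^*_\Omega\|_{\rm sp}\le e/2$.

*Summation.* Apply this with $e=2^{-j}e_0$ for $0\le j<J:=\lceil\log_2(e_0/\varepsilon)\rceil$. The total number of blocks is at most $64e_0/\sigma+J$. Further sweeps do not increase the error, since $\mathcal T$ is non-expansive in span. ∎

## Appendix C. Proofs for Section 5

We first record two properties of the door MDP.

*Stationary distributions.* Every $x\in\mathcal X$ gives the two doors total mass $1/L$. The flows between the rooms balance, so $x(d_1,a^\star)=x(d_2,a^\star)\le1/(2L)$. Equality holds when $a^\star$ is always played. Every other pair has mass at least $1/L$ under some policy that stays in its room. Hence $R=2L$.

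*Relaxation time.* Let $q_i:=\pi(a^\star|d_i)$. The kernel $K_\pi$ factors through the room label, which is a two-state chain with switching probabilities $q_i/L$. Apart from zeros, its eigenvalues are $1$ and $1-(q_1+q_2)/L\ge0$. Therefore
$$
t_{\rm rel}(\pi)=\frac L{q_1+q_2}. \tag{9}
$$

**Proof of Theorem 5.(i).** Let $\mu$ be uniform at the waiting states. At the doors, let it give $a^\star$ the probability $y:=1-1/L$ and split the rest equally. Write $\Omega=\Omega^{\alpha,\mu,\tau}$ and $\Omega'=\Omega^{\alpha,u,\tau'}$.

We have $c=\tau c_\alpha$ at the waiting states and $c\le\tau/(\alpha\theta)$ at the doors. Thus $b(\Omega)\le\tau c_\alpha+\tau/(\alpha\theta L)$, and the hypothesis gives
$$
\tau'\le C_L\tau,\qquad C_L:=C\Big(1+\frac1{\alpha\theta c_\alpha L}\Big).
$$
Fix $L$ so large that $Ay\,C_L^{-1/\theta}>1$. This is possible because $C<A^\theta$. Below, $o(1)$ refers to $\tau\to0$ and is uniform in $\tau'\le C_L\tau$.

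*Upper bound for $\Omega$.* Let $\pi\in\mathcal P(\Omega)$. Evaluate (3) at the stationary distribution of the policy that always plays $a^\star$. With the convexity of $q\mapsto q^{-\theta}$, this gives
$$
\frac1L\Big(\frac{2y}{q_1+q_2}\Big)^\theta\le\frac1{2L}\sum_{i=1,2}\Big(\frac y{q_i}\Big)^\theta\le1+\frac{\theta(1+\theta\bar b(\Omega))}\tau=(1+o(1))\frac\theta\tau .
$$
By (9),
$$
H(\Omega)\le(1+o(1))\,\frac L{2y}\Big(\frac{\theta L}\tau\Big)^{1/\theta}.
$$

*Lower bound for $\Omega'$.* Let
$$
q:=\frac1A\Big(\frac{\tau'}{\theta L\,(1-b(\Omega'))}\Big)^{1/\theta},
$$
which is at most $1/A$ for small $\tau$. Let $\pi$ be uniform at the waiting states. At the doors, let it play $a^\star$ with probability $q$ and split the rest equally.

Then $\ell(u/\pi)\le0$ except at the two pairs $(d_i,a^\star)$. There it is at most $(Aq)^{-\theta}/\theta$, and these pairs have total mass at most $1/L$. So $\tau'M(\ell(u/\pi))\le1-b(\Omega')$, and $\pi\in\mathcal P(\Omega')$ by (3). By (9),
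$$
H(\Omega')\ge\frac L{2q}\ge(1-o(1))\,\frac{AL}2\Big(\frac{\theta L}{C_L\tau}\Big)^{1/\theta}.
$$
The ratio $H(\Omega')/H(\Omega)$ is at least $(1-o(1))Ay\,C_L^{-1/\theta}$, which exceeds one for small $\tau$. ∎

**Proof of Theorem 5.(ii).** Fix an action $a_0$. Consider the door MDP with any $a^\star\ne a_0$ and any $L\in[2,R_0/2]$, and let $\epsilon:=b/(6L)\le1/A$.

*A tailored regularizer.* Define
$$
\Omega_s(\pi_s):=3L\,\big(\epsilon-\pi(a^\star|s)\big)_++\frac b{2\log A}\,\mathrm{KL}(\pi_s\|u).
$$
It vanishes at $u$, and $\bar b(\Omega)\le b\le1/2$. If $\mathrm{rg}(G_Q)\le1$, the action gaps satisfy $\Delta\le G_Q+b$, so $M(\Delta)\le3/2$. By (1), $\|Q\|_{\rm asp}\le3L$.

Suppose that the greedy policy had $\pi(a^\star|s)<\epsilon$. Move a little mass from its most likely action to $a^\star$. This loses at most $3L$ per unit in $\langle\pi_s,Q_s\rangle$, saves $3L$ per unit in the first term of $\Omega_s$, and strictly decreases the KL term. That contradicts optimality. Hence $q_1,q_2\ge\epsilon$, and $H(\Omega)\le L/(2\epsilon)$ by (9).

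*The reference-free regularizer.* Let $v_t\in\mathbb R^{\mathcal A}$ equal $0$ at $a_0$ and $-t$ elsewhere, and let $\pi_t$ be its greedy distribution under $\Omega'$. Take the table equal to $v_L$ at both doors and to $0$ at the waiting states.

Its soft gap vanishes at the waiting states. At the doors it takes two values, which differ by $L$. The doors have total mass $1/L$ under every $x\in\mathcal X$, so the soft gap has range at most one. The greedy policy is therefore attainable, and (9) gives $H(\Omega')\ge L/(2\pi_L(a^\star))$. The hypothesis $H(\Omega')\le H(\Omega)$ now forces
$$
\pi_L(a^\star)\ge\frac b{6L}\qquad\text{for all }a^\star\ne a_0\text{ and }L\in[2,R_0/2].
$$

*Integration.* The gradient of $\Omega'^*$ is the greedy distribution, and $\Omega'^*(v_0)=0$. Hence
$$
\Lambda_{\Omega'}(R_0)\ \ge\ -\Omega'^*(v_{R_0/2})=\int_0^{R_0/2}\sum_{a\ne a_0}\pi_t(a)\,\mathrm dt\ \ge\ \frac{(A-1)\,b}6\int_2^{R_0/2}\frac{\mathrm dt}t=\frac{(A-1)\,b}6\log\frac{R_0}4 .\qquad∎
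$$
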